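# One Unordered Tree Pattern Is as Hard to Learn as a Boolean Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under one-to-one onto matching, an unordered tree pattern represents the trees obtained by substituting for its variables and reordering children. Amoth, Cull, and Tadepalli showed that these patterns are not exactly learnable from equivalence and subset queries when hypotheses are patterns or forests. They left open PAC learning and learning with larger hypothesis spaces. We show that predicting a single pattern from examples, membership queries and subset queries is as hard as predicting Boolean circuits with membership queries. This holds for a class of depth-2 patterns with polynomial-time matching. If one-way functions exist, both questions therefore have negative answers for all efficiently evaluable hypotheses. We then identify a class for which a larger hypothesis space does help. Its patterns are *flat* (nodes whose children can be confused are not nested) and *anchored* (every variable also occurs outside such nodes). They are exactly learnable from equivalence queries alone in time $n^{O(\log n)}$. If learning with errors is exponentially hard, this exponent is optimal up to a factor $O((\log\log n)^2)$, even with membership and subset queries. Dropping either restriction makes the class at least as hard as Boolean formulas.

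**Keywords:** tree patterns, learning from queries, prediction, representation-independent hardness

## 1. Introduction

Rules in symbolic mathematics and information extraction often apply to trees whose children come in no particular order. Such a rule can be described by a tree pattern, which is a labeled tree with variables at some leaves. We study the one-to-one onto semantics. An instance matches if some substitution turns the pattern into the instance, up to the order of children.

Unions of ordered patterns are learnable from equivalence and membership queries (Arimura, Ishizaka, & Shinohara, 1995). So are non-recursive Horn definitions (Reddy & Tadepalli, 1999). Amoth, Cull, and Tadepalli (2001) showed that a single unordered pattern is not, even with subset queries. Their proof requires the hypotheses to be patterns or unions of patterns (forests), and they left three questions open. Are unordered patterns PAC learnable? Does a larger hypothesis space make them learnable? Does Schapire's (1990) representation-independent negative result for string patterns hold for them?

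Two difficulties stand in the way of a convincing answer. First, matching is NP-complete, so a negative result might say only that the target is hard to evaluate. We want to know whether easily evaluated targets can be learned. Second, membership queries are powerful when labels are unrestricted, because the learner can insert a new label and trace the occurrences of a variable. Conjunctive queries, for example, are hard to learn from random examples but become learnable with membership queries (ten Cate et al., 2024). Hardness with membership queries is known for formulas (Angluin & Kharitonov, 1995) and for quantified conjunctions of Boolean constraints (Dalmau, 1999). In those problems the learner is confined to Boolean values from the outset.

We show that a pattern can impose such a confinement itself. This gives an unconditional reduction from learning circuits to learning one depth-2 pattern with polynomial-time matching. If one-way functions exist, the answer to the first two questions is therefore no. The same construction answers the third question affirmatively, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

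We then ask how much can be learned by giving up patterns as hypotheses. Consider patterns that bind their variables in an ordered part and use them in any number of multisets of ordered terms. We call them flat and anchored. They still require exponentially many queries with pattern hypotheses. We learn them from equivalence queries in time $n^{O(\log b)}$, where $b\ge2$ bounds the size of each multiset, by using systems of linear equations as hypotheses. For unbounded $b$ we prove a lower bound of $n^{\Omega(\log n/(\log\log n)^2)}$, assuming exponential hardness of learning with errors.

Our main device, the lock, generalizes the hidden-permutation construction of Amoth et al. (2001). We credit the other borrowed techniques where they are used.

Section 2 gives the definitions. Section 3 contains the reductions from circuits and formulas. Section 4 presents the algorithm, and Section 5 the nearly matching lower bound. Section 6 summarizes the results and lists open problems. Proofs omitted from the text are in the appendix.

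## 2. Formal preliminaries

Trees are finite, rooted and unordered, with labels from an infinite alphabet. A *pattern* may have variables at its leaves, and an *instance* has none. A *bag* is a finite multiset. If $U$ is a bag of trees, $A(U)$ is the tree with root label $A$ and subtrees $U$. Trees that differ only in the order of children are equal.

The *size* of a tree is the length of its written form. Children are written in sorted order, so the written form carries no further information.

**Definition 1.** A *substitution* $\sigma$ assigns an instance to each variable. The *language* $L(P)$ of a pattern $P$ is the set of all instances $P\sigma$.

**Definition 2.** A node is *rigid* if it has at most one child, or if its children carry pairwise distinct constant labels. Otherwise it is *loose*. A tree is rigid if all its nodes are. A pattern is *flat* if no loose node lies below another. It is *anchored* if every variable has an occurrence with no loose ancestor.

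An ordered term $f(u_1,\dots,u_k)$ can be written with rigid nodes as $f(Y_1(u_1),\dots,Y_k(u_k))$. Thus a flat pattern is an ordered term in which some positions hold bags of ordered terms.

We use the queries of Angluin (1988). A membership query (MQ) asks whether an instance is in the target language. A subset query (SQ) asks whether the language of a pattern or forest is contained in it. An equivalence query (EQ) asks whether a hypothesis equals it, and returns a counterexample if not.

**Definition 3.** A *predictor* receives an error bound $\varepsilon$ and a bound $n$ on the sizes of the target and the examples. It draws labeled examples from an unknown distribution and asks membership and subset queries. It then receives one more example, unlabeled, and guesses its label without further queries. For every target and distribution, the guess must be wrong with probability at most $\varepsilon$.

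Predictors for circuits and formulas are defined in the same way, with membership queries only. Running time is measured in $n$ and $1/\varepsilon$. A PAC learner or an exact learner yields a predictor, with overhead polynomial in the time needed to learn and to evaluate hypotheses (Angluin, 1988). Lower bounds for predictors therefore apply to every efficiently evaluable hypothesis space.

Let $Q^\circ$ be obtained from a pattern $Q$ by replacing its variables with distinct labels that occur in neither $P$ nor $Q$. Then $L(Q)\subseteq L(P)$ iff $Q^\circ\in L(P)$. Indeed, if $Q^\circ=P\sigma$, the new labels occur only in the values of $\sigma$, where they can be replaced by any trees. In all our reductions the target's labels come from a known finite set. We therefore treat each subset query as one membership query per tree in its argument.

## 3. Nonlearnability with arbitrary hypotheses

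### 3.1. Locks

Suppose two bags of patterns become equal under exactly the substitutions that we wish to allow. We attach many subtrees to the target, each holding one of the two bags, chosen at random. An allowed substitution erases the choices. Any other substitution displays them, so a learner must guess them all to produce a positive instance of that kind.

**Definition 4.** Let $P$ be a pattern in which the children of the root have distinct constant labels. A *lock* is a pair $(U,V)$ of bags of patterns over the variables of $P$. A substitution $\sigma$ *opens* the lock if $U\sigma=V\sigma$. The lock is *visible* if $P\sigma$ determines both $U\sigma$ and $V\sigma$.

Fix a list of locks $(U_i,V_i)$ and an integer $\lambda\ge1$. A *key* $\kappa$ consists of a bit $\kappa_{ij}$ for each lock $i$ and each $j\le\lambda$. The *locked pattern* $P_\kappa$ is obtained by giving the root of $P$ one more child for each pair $(i,j)$. This child is $L_{ij}(U_i)$ if $\kappa_{ij}=0$ and $L_{ij}(V_i)$ otherwise, where the $L_{ij}$ are distinct new labels.

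A substitution is *honest* if it opens every lock. For honest $\sigma$, the instance $P_\kappa\sigma$ does not depend on $\kappa$. The set $K$ of these instances is the *kernel*.

**Lemma 1.** *Suppose all the locks are visible.*

(a) *Every $L(P_\kappa)$ contains $K$. An instance outside $K$ belongs to $L(P_\kappa)$ for at most a $2^{-\lambda}$ fraction of the keys.*

(b) *Fix a distribution that does not depend on $\kappa$. Suppose a predictor runs in time $T$ and has error at most $\varepsilon$ on every $P_\kappa$. If all labels and query answers are instead given according to $K$, and the run is cut off after $T$ steps, its error is at most $\varepsilon+(T+1)2^{-\lambda}$.*

**Proof:** (a) The containment holds by definition. Let $t\notin K$. If $t=P_\kappa\sigma$, deleting the root's children labeled $L_{ij}$ leaves $P\sigma$. By visibility, $t$ alone determines all the bags $U_i\sigma$ and $V_i\sigma$. Since $t\notin K$, these bags differ for some $i$. The children $L_{i1},\dots,L_{i\lambda}$ of $t$ then determine $\lambda$ bits of $\kappa$.

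(b) Run the predictor with answers given by $K$, and draw $\kappa$ uniformly and independently. The run involves at most $T+1$ instances, including the one to be predicted. By (a), except with probability $(T+1)2^{-\lambda}$, all of them are classified alike by $K$ and $L(P_\kappa)$. In that event the run coincides with the run on $P_\kappa$ that uses the same coins and examples. □

Locks can enforce Boolean constraints on anchored variables.

**Lemma 2.** *Let $P$ be as in Definition 4. Suppose its root has a child $X_v(v)$ for every variable $v$, and give each $v$ two distinct constants $v^0,v^1$. Let $\Phi$ be a 3-CNF formula over these variables. There is a list of visible locks, one per variable and one per clause, whose honest substitutions are exactly the maps $v\mapsto v^{\alpha(v)}$ with $\alpha$ satisfying $\Phi$. Each bag consists of at most four rigid trees with at most seven nodes each.*

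### 3.2. Flat patterns simulate circuits

**Definition 5.** A pattern of depth 2 is *sequential* if the children of its root have distinct constant labels, have at most five children each, and can be listed so that the following holds. Each contains at most two variables that occur in no earlier one. When it contains two such variables, one of them occurs in it twice and the other once.

Sequential patterns are flat.

**Lemma 3.** *Whether a sequential pattern matches an instance can be decided in polynomial time.*

**Theorem 4.** *Sequential patterns are predictable in polynomial time with MQ and SQ iff Boolean circuits are predictable in polynomial time with MQ. The same holds for quasi-polynomial time.*

**Proof:** Suppose circuits are predictable. By Lemma 3, a circuit of size polynomial in $n$ recognizes the padded written forms of the members of $L(P)$ of size at most $n$. A membership query to this circuit is either malformed or a membership query to $P$. Hence sequential patterns are predictable.

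Conversely, let $C$ be a circuit of binary NAND gates with inputs $x_1,\dots,x_m$. By adding unused gates, we may assume that every input feeds a gate and that the number $s$ of gates is known.

Introduce a variable for each input, and variables $g$ and $d_g$ for each gate $g$. If $g$ has inputs $a$ and $a'$, put

$$U_g=\{a,a',g,g,d_g\},\qquad V=\{1,1,1,0,0\}.$$

Replace the variable of the output gate everywhere by the constant 1. Let $P$ have root $R$, children $X_i(x_i)$ for the inputs, and children $G_g(U_g)$ for the gates. Attach the locks $(U_g,V)$. They are visible, because $U_g\sigma$ appears below $G_g$ and $V$ has no variables. Each $P_\kappa$ is sequential: list the inputs, then the gates in topological order, then the lock children.

A substitution opens $(U_g,V)$ iff it gives the members of $U_g$ Boolean values with

$$a+a'+2g+d_g=3.$$

For $a+a'=0,1,2$, the unique solutions are $(g,d_g)=(1,1),(1,0),(0,1)$ respectively. In each case $g=\mathrm{NAND}(a,a')$. The honest substitutions thus correspond exactly to the accepting computations of $C$.

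For $x\in\{0,1\}^m$, let $t_x$ be the instance with root $R$ whose children are all the $X_i(x_i)$, all the $G_g(V)$ and all the $L_{gj}(V)$. We have shown that

$$K=\{t_x : C(x)=1\}.$$

The instance $t_x$ depends only on $x$, $s$ and $\lambda$. It reveals neither the wiring nor the gate values.

To predict $C$, run the pattern predictor with error bound $\varepsilon/2$, replacing each example $x$ by $t_x$. Answer a query of the form $t_x$ by asking for $C(x)$, and answer every other query "no". This is exactly a run with answers given by $K$.

The sizes of $P_\kappa$ and $t_x$ are polynomial in $s$ and $\lambda$. If the time bound $T$ is polynomial or quasi-polynomial, then some $\lambda$ polynomial in $s$ and $1/\varepsilon$ makes $(T+1)2^{-\lambda}\le\varepsilon/2$. By Lemma 1 the error is at most $\varepsilon$. □

**Corollary 5.** *If one-way functions exist, sequential patterns are not predictable in polynomial time with MQ and SQ. Hence unordered trees and forests are neither PAC learnable with MQ and SQ, nor exactly learnable with EQ, MQ and SQ, in polynomial time with any polynomially evaluable hypothesis space.*

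**Proof:** One-way functions yield pseudorandom functions with polynomial-size circuits (Goldreich, Goldwasser, & Micali, 1986; Håstad et al., 1999). A polynomial-time predictor for circuits, run on uniform examples, would distinguish them from random functions. □

Without the restriction to sequential patterns, we also obtain the analogue of Schapire's (1990) theorem.

**Corollary 6.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, depth-2 patterns have no exact or PAC learner whose hypotheses have polynomial size and are evaluable in polynomial time. This holds whatever queries and computation the learner uses.*

**Proof:** Apply the construction to a circuit $C(x,y)$ that verifies witnesses $y$ for an NP-complete language, and omit the children $X_i$ for the witness bits. The children $G_g(V)$ of $t_x$ force any matching substitution to be honest. So for every key, $t_x\in L(P_\kappa)$ iff $x$ has a witness.

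An exact hypothesis would give polynomial-size circuits for the language. A PAC learner would give, for every distribution on $\{0,1\}^m$, a polynomial-size circuit with error at most $1/4$. A majority of $O(m)$ such circuits is then correct everywhere (Freund, 1995). □

### 3.3. Anchored patterns simulate formulas

The preceding construction hides the values of variables. In an anchored pattern all these values are displayed, but nested loose nodes can hide a computation instead. We use Kilian's (1988) randomization of group products, with a bag that lists every random choice. Related encodings appear in hardness proofs for tree isomorphism (Jenner et al., 2003).

**Theorem 7.** *If anchored patterns are predictable in polynomial time with MQ and SQ, then Boolean formulas are predictable in polynomial time with MQ. The same holds for quasi-polynomial time.*

**Proof:** Fix a 5-cycle $\theta\in S_5$. By Barrington's (1989) theorem, a formula $F$ of size $s$ has a program of polynomially many instructions $(i_k,g_k^0,g_k^1)$, $1\le k\le J$, with the following property. On input $x$, instruction $k$ selects $g_k^0$ or $g_k^1$ in $S_5$ according to the bit $x_{i_k}$. The product of the selected elements is $\theta^{F(x)}$.

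By inserting identity instructions, we may assume that $i_k$ cycles through the $m$ inputs and that $J$ is a power of two depending only on $m$ and $s$. For an interval $I$, let $\pi_I(x)$ be the product of the elements selected in $I$.

Use the group elements and a blank $\ast$ as labels. Introduce variables $z(i,\beta,g)$ for $i\le m$, $\beta\in\{0,1\}$ and $g\in S_5$. Let $\sigma_x$ send $z(i,\beta,g)$ to $g$ if $x_i=\beta$, and to $\ast$ otherwise.

For each dyadic interval $I$ and $u,v,g\in S_5$, we define a pattern $B_I(u,v)$ and an instance $E_I(g)$. For a single instruction,

$$B_k(u,v)=N_k\big(z(i_k,0,ug_k^0v),\ z(i_k,1,ug_k^1v)\big),\qquad E_k(g)=N_k(g,\ast).$$

If $I$ has halves $I'$ and $I''$, then

$$B_I(u,v)=N_I\big(\{M(B_{I'}(u,r),B_{I''}(r^{-1},v)) : r\in S_5\}\big),$$

$$E_I(g)=N_I\big(\{M(E_{I'}(g'),E_{I''}(g'')) : g'g''=g\}\big).$$

The labels $N_I$ are distinct. By induction, $E_I(g)$ determines $g$. It does not depend on $F$. The number of nodes plus one grows by a factor of at most 240 per level, so these trees have $O(J^8)$ nodes.

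We claim that

$$B_I(u,v)\sigma_x=E_I(u\,\pi_I(x)\,v).$$

This is immediate for one instruction. For the inductive step, let $r$ range over $S_5$. The pair $(u\pi_{I'}(x)r,\ r^{-1}\pi_{I''}(x)v)$ then ranges exactly once over all pairs with product $u\pi_I(x)v$, which proves the claim.

Let the root of $P$ have a child $X_z(z)$ for each variable $z$, and the child $B_{[1,J]}(\mathrm{id},\mathrm{id})$. Give $z(i,\beta,g)$ the two constants $\ast$ and $g$. Binary clauses can state that the truth value of $z(i,\beta,g)$ is independent of $g$ and is opposite for the two values of $\beta$. Lemma 2 then supplies locks whose honest substitutions are exactly the $\sigma_x$. Every $P_\kappa$ is anchored.

Let $t(x,\beta)$ consist of the anchor and lock children under $\sigma_x$, together with $E_{[1,J]}(\theta^\beta)$. It can be constructed and recognized without knowing $F$, and it determines $x$ and $\beta$. By the claim, $K=\{t(x,F(x)) : x\in\{0,1\}^m\}$.

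Replace each example $x$ by $t(x,1)$. Answer a query $t(x,\beta)$ by testing whether $F(x)=\beta$, and answer other queries "no". Choose $\lambda$ as in Theorem 4 and apply Lemma 1. □

Formulas are not polynomially predictable with MQ if factoring Blum integers is hard (Angluin & Kharitonov, 1995). Under that assumption, neither are anchored patterns.

## 4. Learning flat anchored patterns

We now impose both restrictions. The adversary argument of Amoth et al. (2001) still applies, so patterns will not do as hypotheses.

**Lemma 8.** *With patterns as hypotheses, exact learning of flat anchored patterns with $O(\lambda)$ nodes requires at least $2^\lambda-1$ queries to EQ, MQ and SQ. This holds even if every loose node has two children.*

Our learner never tries to recover the target pattern. It treats the numbers of occurrences of small fragments of the target as unknowns, and each positive example supplies linear equations for them. It accepts an instance when the equations for that instance follow from those already collected. This last step is the closure method for learning linear structures (see Helmbold, Sloan, & Warmuth, 1992).

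### 4.1. Algorithm description

From a node with exactly one child we may take a *step* named $\downarrow$. From a rigid node with several children we may take a step named by the label of a child. No step leaves a loose node. An *address* is a sequence of steps from the root, and $t|p$ is the subtree of $t$ at address $p$. A node has at most one address.

Substitution preserves the steps leaving a rigid node that is not a variable. Thus every address $p$ of $P$ is an address of $P\sigma$, and $(P\sigma)|p=(P|p)\sigma$.

**Definition 6.** The *description* $\delta(u)$ of a tree $u$ contains one pair $(r,h)$ for each address $r$ of $u$. If the node at $r$ is rigid, $h$ is its label or variable. If it is loose, $h$ is the whole subtree $u|r$. For a bag $W$ and a set $F$ of pairs, $\#_F(W)$ is the number of $u\in W$, counted with multiplicity, such that $F\subseteq\delta(u)$.

A tree is determined by its description. The next lemma shows that a bag is determined by counts of small sets. Its proof is the halving argument used in partial identification (Wigderson & Yehudayoff, 2016).

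**Lemma 9.** *Let $W$ and $W'$ be bags of at most $b$ instances each, and let $\ell=\lfloor\log_2b\rfloor+1$. If $\#_F(W)=\#_F(W')$ whenever $|F|\le\ell$, then $W=W'$.*

Let $b\ge2$ bound the number of children of the target's loose nodes, and put $\ell=\lfloor\log_2b\rfloor+1$. The learner first proposes the empty set and receives a positive example $t_0$. If no bound is given, it takes $b$ to be the size of $t_0$, or 2 if that is larger.

For each address $p$ of $t_0$, the learner introduces a variable $x_p$. An instance $t$ defines a partial substitution $\sigma_t$ by $x_p\sigma_t=t|p$. The learner maintains tests and linear systems.

*Tests.* For addresses $p,p'$ of $t_0$, there are three tests on an instance $t$. Each fails if an address that it mentions is missing from $t$.

1. The roots of $t|p$ and $t_0|p$ have the same label.
2. These roots have the same number of children and the same steps leaving them.
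3. $t|p=t|p'$.

*Systems.* There is a system $S_p$ over the rationals for each address $p$ at which $t_0$ has at most $b$ children. Let $I_p$ be the set of pairs $(r,h)$ such that $r$ is an address of some child subtree of $t_0|p$, and $h$ is a label of $t_0$ or one of the variables $x_{p'}$. The unknowns of $S_p$ are $y_G$, for $G\subseteq I_p$ with $|G|\le\ell$.

For an instance $t$, define the *image* of a pair in $I_p$ by

$$\mathrm{im}_t(r,A)=\{(r,A)\}\quad\text{for a label }A,$$

$$\mathrm{im}_t(r,x_{p'})=\{(rr',h) : (r',h)\in\delta(t|p')\}.$$

The second set is empty if $p'$ is not an address of $t$.

Suppose $p$ is an address of $t$, and let $W_p(t)$ be the bag of child subtrees of $t|p$. The *equations of $t$ at $p$* are, for all sets $F$ of at most $\ell$ pairs,

$$\sum_{g} y_{g(F)}=\#_F(W_p(t)).\tag{1}$$

The sum ranges over the maps $g:F\to I_p$ such that $f\in\mathrm{im}_t(g(f))$ for every $f\in F$. If some member of $F$ lies in no image and in no description of a member of $W_p(t)$, the equation reads $0=0$ and is omitted.

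The hypothesis accepts $t$ iff both of the following hold:

- $t$ passes every surviving test.
- For every surviving system $S_p$, the address $p$ exists in $t$ and the equations of $t$ at $p$ are linear consequences of $S_p$.

Figure 1 shows the algorithm.

```
t := t0 := the counterexample to the empty hypothesis
create all tests, and empty systems S_p, from t0
repeat
    discard every test that t fails
    for each surviving system S_p
        if p is not an address of t then discard S_p
        else add the equations of t at p to S_p
             if S_p is inconsistent then discard it
    ask EQ on the hypothesis
    if the answer is yes then stop
    t := the counterexample
```

*Figure 1.* Learning a flat anchored pattern.

### 4.2. Proof of algorithm

Let $P$ be the target. Since $P$ is anchored, we can choose an address at which each variable occurs, called its *anchor*. Anchors are addresses of $t_0$, so we may name the variable with anchor $p$ as $x_p$. Every positive example then satisfies $t=P\sigma_t$.

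Since $P$ is flat, each loose node has an address $p$, and its child subtrees form a bag $W$ of rigid patterns. For $u\in W$, the instance $u\sigma_{t_0}$ is a child subtree of $t_0|p$. Therefore $\delta(u)\subseteq I_p$. Put $y^*_G=\#_G(W)$.

**Lemma 10.** *If all anchors of $P$ are addresses of $t$, then the left side of (1), evaluated at $y^*$, equals $\#_F(W\sigma_t)$.*

**Proof:** Fix $u\in W$. Since $u$ is rigid, an addressable node of $u\sigma_t$ either is a constant-labeled node of $u$ or lies in the tree substituted for exactly one variable occurrence. Hence $\delta(u\sigma_t)$ is the disjoint union of the sets $\mathrm{im}_t(i)$, for $i\in\delta(u)$.

Consider the maps $g$ in (1) with $g(F)\subseteq\delta(u)$. There is exactly one if $F\subseteq\delta(u\sigma_t)$, and there is none otherwise. Summing over $u\in W$ proves the lemma. □

**Theorem 11.** *Flat anchored patterns are exactly learnable from EQ alone in time $n^{O(\log n)}$, where $n$ is the size of the largest counterexample. Given a bound $b\ge2$ on the number of children of loose nodes, the time is $n^{O(\log b)}$. Every hypothesis is a subset of the target language. It can be evaluated on an instance of size $n'$ in time $(n+n')^{O(\log b)}$, with $b=n$ if no bound is given.*

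**Proof:** Call the following *required*:

- test 1 at each address of a constant-labeled node of $P$;
- test 2 at those of these nodes that are rigid;
- test 3 for each two addresses that hold the same variable;
- the system $S_p$ at each loose node of $P$.

Every positive example passes the required tests. By Lemma 10, its equations at a loose node are satisfied by the corresponding $y^*$. So as long as all counterexamples are positive, nothing required is discarded, and each required system has $y^*$ as a solution.

Suppose the hypothesis accepts $t$ at such a stage. The required tests show that every address of $P$ exists in $t$. They also show that $t$ agrees with $P\sigma_t$, except possibly in the bags of children at the loose nodes of $P$.

Consider such a node, with address $p$ and bag $W$. The equations of $t$ at $p$ follow from $S_p$, so $y^*$ satisfies them. By Lemma 10,

$$\#_F(W\sigma_t)=\#_F(W_p(t))\qquad\text{whenever }|F|\le\ell.$$

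The case $F=\emptyset$ shows that the two bags have the same cardinality, which is at most $b$. By Lemma 9 they are equal. Thus $t=P\sigma_t$. By induction, every hypothesis is a subset of $L(P)$ and every counterexample is positive.

A counterexample is therefore an instance that the hypothesis rejects. Processing it discards a test, discards a system, or increases the rank of a system. There are $O(n^2)$ tests and at most $n$ systems. Since $|I_p|\le2n^2$, each system has at most $(2n^2+1)^\ell$ unknowns. The number of rounds is thus $n^{O(\ell)}$.

For an instance of size $n'$, at most $(2n^2+1)n'$ pairs occur in the images and descriptions used in (1). Its equations can be listed in time $(n+n')^{O(\ell)}$, and their coefficients are integers of at most that magnitude. Gaussian elimination decides consistency and consequence in time polynomial in the size of the systems. This gives both time bounds. □

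For fixed $b$ the algorithm runs in polynomial time. Together with Lemma 8, this shows unconditionally that a larger hypothesis space gives an exponential improvement.

## 5. Near-optimality of the running time

Our lower bound uses the learning with errors (LWE) problem of Regev (2009). Let $1/2<\gamma\le1$.

**Assumption LWE($\gamma$).** There are a constant $c>0$, primes $q=q(d)$ with $5\le q\le d^{O(1)}$, and efficiently samplable distributions $\chi_d$ on the integers of absolute value less than $q/8$, with the following property. Choose $s\in\mathbb Z_q^d$ uniformly. For all large $d$, no circuit of size $2^{cd^\gamma}$ distinguishes with advantage $2^{-cd^\gamma}$ between

- independent samples $(a,\langle a,s\rangle+e)$, with $a$ uniform in $\mathbb Z_q^d$ and $e$ drawn from $\chi_d$, and
- independent uniform samples from $\mathbb Z_q^{d+1}$.

The case $\gamma=1$ is exponential hardness of LWE with polynomial modulus and bounded noise.

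**Lemma 12.** *Under LWE($\gamma$) there is a signature scheme with stateless signing and deterministic verification against which every chosen-message forger of size quasi-polynomial in the security parameter succeeds with probability $o(1)$.*

We make the target decrypt ciphertexts, as in Kearns and Valiant (1994) and Klivans and Sherstov (2009). The dimension is scaled down to polylogarithmic size, as in Kharitonov (1993). Vardi (2026) obtains LWE-based bounds of a similar form for decision trees. Signatures make queries useless, as in Angluin and Kharitonov (1995).

The main step is to decrypt at a single loose node while revealing only the decrypted bit. For this we list all the random choices of a masking protocol of the kind introduced by Feige, Kilian, and Naor (1994).

**Theorem 13.** *Under LWE($\gamma$), every predictor with error at most $1/4$ for flat anchored patterns needs time*

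$$2^{\Omega((\log n/\log\log n)^{2\gamma})},$$

*even with MQ and SQ. For $\gamma=1$ this is $n^{\Omega(\log n/(\log\log n)^2)}$.*

**Proof:** Let $\ell$ be large, and put $d=\ell^2-1$. Split the vector $(-s,1)$ into blocks $s_1,\dots,s_\ell\in\mathbb Z_q^\ell$. Split each $w\in\mathbb Z_q^{d+1}$ into blocks $w_1,\dots,w_\ell$ in the same way. Put

$$S(w)=\sum_i\langle s_i,w_i\rangle\in\mathbb Z_q,\qquad Z=\{j : q/4<j<3q/4\}.$$

Let $f_s(w)$ be 1 if $S(w)\in Z$, and 0 otherwise. If $w$ is obtained from an LWE sample by adding $y\lfloor q/2\rfloor$ to its last coordinate, where $y\in\{0,1\}$, then the bound on the noise gives $f_s(w)=y$.

*The loose node.* Introduce variables $z(i,\alpha,u)$ for $i\le\ell$, $\alpha\in\mathbb Z_q^\ell$ and $u\in\mathbb Z_q$. Let $\sigma_w$ send $z(i,\alpha,u)$ to the label $u$ if $w_i=\alpha$, and to the blank $\ast$ otherwise.

For $\rho\in\mathbb Z_q$ and $r\in\mathbb Z_q^\ell$, define the rigid pattern

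$$B(\rho,r)=M\big(\{\,Y_{i,\alpha}(z(i,\alpha,\rho\langle s_i,\alpha\rangle+r_i)) : i\le\ell,\ \alpha\in\mathbb Z_q^\ell\,\}\big).$$

For $u\in\mathbb Z_q^\ell$, let $E_w(u)$ be the instance of the same shape with $u_i$ below $Y_{i,w_i}$ and blanks at all other leaves. Then $B(\rho,r)\sigma_w=E_w(u)$, where $u_i=\rho\langle s_i,w_i\rangle+r_i$.

Let the bag $W$ contain one copy of $B(\rho,r)$ for every triple $(j,\rho,r)$ with

$$j\in Z,\qquad \rho\ne0,\qquad \sum_i r_i=-\rho j.$$

For fixed $j$ and $\rho$, the vector $u$ ranges exactly once over all vectors with coordinate sum $\rho(S(w)-j)$. Now let $\rho$ vary. If $j\ne S(w)$, each vector with nonzero sum occurs once, because $q$ is prime. If $j=S(w)$, each vector with sum zero occurs $q-1$ times. Writing $\beta=f_s(w)$, the multiplicity of $E_w(u)$ in $W\sigma_w$ is therefore

$$(q-1)\beta\quad\text{if }\sum_i u_i=0,\qquad\qquad |Z|-\beta\quad\text{otherwise}.\tag{2}$$

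So $W\sigma_w$ determines $\beta$, and it can be computed from $w$ and $\beta$ without knowing $s$.

*The target.* Generate signature keys with security parameter $2^\ell$. Take a circuit that checks that its input encodes a vector $w$ and a valid signature $\tau$ on $w$. Give it one gate for each $z(i,\alpha,u)$, which computes whether $w_i=\alpha$. Let $\Phi$ be the usual 3-CNF, with one variable per input and gate, stating that the circuit computes correctly and accepts. Its satisfying assignments correspond exactly to the valid pairs $(w,\tau)$.

Give $z(i,\alpha,u)$ the constants $\ast$ and $u$. Give every other variable of $\Phi$ the constants 0 and 1. Let the root of $P$ have the child $N(W)$ and a child $X_v(v)$ for each variable $v$. Attach the locks of Lemma 2 with $\lambda=2^\ell$. Every $P_\kappa$ is flat and anchored.

For a valid pair $(w,\tau)$ and a bit $\beta$, define $t(w,\tau,\beta)$ as follows. Its anchor and lock children are those produced by the honest substitution for $(w,\tau)$, and its bag below $N$ is given by (2). These instances can be constructed and recognized using only the verification key. The kernel is

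$$K=\{t(w,\tau,f_s(w)) : (w,\tau)\text{ valid}\}.$$

The patterns and these instances have size at most $2^{C\ell\log\ell}$ for a constant $C$. Given a large $n$, take the largest $\ell$ for which this bound is at most $n$. Then $\ell=\Theta(\log n/\log\log n)$.

*The distinguisher.* Suppose that at this $n$ a predictor runs in time $T\le2^{c'\ell^{2\gamma}}$, where $c'>0$ is a small constant. We are given samples that are either LWE samples or uniform. We generate signature keys and simulate the predictor for at most $T$ steps.

To produce an example, take a new sample and a uniform bit $y$. Add $y\lfloor q/2\rfloor$ to the last coordinate, sign the resulting vector $w$, and present $t(w,\tau,1)$ with label $y$.

Suppose a query has the form $t(w,\tau,\beta)$, where $w$ was signed earlier for an example with label $y$. We answer "yes" iff $\beta=y$. We answer every other query "no".

Produce the final example in the same way, and withhold its label. Accept iff the predictor guesses it. If the predictor makes no guess, accept with probability $1/2$.

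If the samples are uniform, the last bit $y$ is independent of everything the predictor sees. We then accept with probability exactly $1/2$.

If they are LWE samples, then for fixed $s$ and signature keys the examples are independent draws from a distribution that does not depend on $\kappa$. The simulation agrees with $K$ unless some query contains a valid signature on a vector not yet signed. A forger can run this simulation with its own $s$ and a signing oracle. Its size is $2^{O(\ell^2)}$, which is quasi-polynomial in $2^\ell$, so such a query occurs with probability $o(1)$. Also $(T+1)2^{-\lambda}=o(1)$. By Lemma 1, we accept with probability at least $3/4-o(1)$.

The distinguisher thus has advantage $1/4-o(1)$. Its size is

$$(Tn)^{O(1)}=2^{O(c'\ell^{2\gamma}+\ell\log\ell)}.$$

Since $2\gamma>1$, this is less than $2^{cd^\gamma}$ when $c'$ is small and $\ell$ is large. This contradicts the assumption. □

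## 6. Discussion and future work

Table 1 summarizes the results. All of them concern a single pattern under one-to-one onto matching.

*Table 1.* Learnability of unordered tree patterns.

| Patterns | Model | Result | Assumption | Justification |
|---|---|---|---|---|
| Depth 2 | Any queries | No small, efficiently evaluable hypotheses | $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ | Corollary 6 |
| Sequential (flat) | Prediction with MQ, SQ | Equivalent to circuits | None | Theorem 4 |
| Anchored | Prediction with MQ, SQ | At least as hard as formulas | None | Theorem 7 |
| Flat and anchored | Pattern EQ, MQ, SQ | Exponentially many queries | None | Lemma 8 |
| Flat and anchored | EQ with linear systems | Time $n^{O(\log n)}$ | None | Theorem 11 |
| Flat and anchored | Prediction with MQ, SQ | Time $n^{\Omega(\log n/(\log\log n)^2)}$ | LWE(1) | Theorem 13 |

Amoth et al. (2001) traced the difficulty of their problem to the combination of onto matching and repeated variables. Our results separate three effects of that combination. It can conceal which pattern generated the data, and a change of hypothesis space repairs this. It can conceal the values of variables, which suffices to simulate circuits. Through nesting it can also conceal intermediate results, which suffices to simulate formulas even when all variable values are displayed.

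Those authors also learn any unordered pattern from one positive example and superset queries, and they argue informally that such queries are hard to implement. Corollary 5 makes this precise. If one-way functions exist, superset queries cannot be simulated in polynomial time from random examples, membership queries and subset queries.

Three problems remain. The first is the factor $(\log\log n)^2$ between the exponents in Theorems 11 and 13. The second is to extend the algorithm to small forests. The third concerns anchored patterns of constant depth that are not flat. Theorem 7 uses logarithmic depth and Theorem 11 requires flatness, so we do not know whether these patterns are learnable in quasi-polynomial time.

## Appendix

**Proof of Lemma 2:** Consider a condition

$$v_1=c_1\ \vee\ \dots\ \vee\ v_k=c_k,\qquad 1\le k\le3,$$

where the $v_j$ are variables, not necessarily distinct, and the $c_j$ are constants. Form the $2^k$ rigid patterns $M(Y_1(u_1),\dots,Y_k(u_k))$ with $u_j\in\{v_j,c_j\}$. Let $U$ contain those with an even number of constant leaves, and let $V$ contain the rest.

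Take the rational vector space whose basis is the set of all instances. Identify an instance $M(Y_1(u_1),\dots,Y_k(u_k))$ with $u_1\otimes\dots\otimes u_k$, and a bag with the sum of its members. Then

$$U\sigma-V\sigma=(v_1\sigma-c_1)\otimes\dots\otimes(v_k\sigma-c_k).$$

This vanishes iff some factor does. So $\sigma$ opens $(U,V)$ iff it satisfies the condition.

Use one such lock for each condition $v=v^0\vee v=v^1$. Use another for each clause, reading the literal $v$ as $v=v^1$ and $\neg v$ as $v=v^0$. The locks are visible because the children $X_v(v\sigma)$ determine $\sigma$. □

**Proof of Lemma 3:** Pair the children of the two roots by their labels, and reject if this is impossible. Repeatedly choose an unprocessed child of the pattern's root whose unassigned variables meet the condition of Definition 5. One always exists, because the condition is preserved as more variables are assigned.

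Remove the constants and the known values from the corresponding bag of the instance. If there is one new variable, the remainder must consist of copies of its value. If there are two, the remainder must have the form $\{u,u,v\}$, which determines both $u$ and $v$. Reject if a removal fails or the remainder has the wrong form.

This produces the only possible substitution $\sigma$. Finally, test whether $P\sigma$ equals the instance. Equality of unordered trees is decided in polynomial time by sorting children from the leaves upward. □

**Proof of Lemma 8:** Attach to $R(X(x))$ the single lock for $x=0\vee x=1$ from the proof of Lemma 2. Its bags have two members each. There are $2^\lambda$ locked patterns, and their kernel $K$ has two members. By Lemma 1, an instance outside $K$ belongs to at most one of their languages. These languages are infinite, and hence distinct.

The adversary answers as though the target language were $K$. The language of a hypothesis is empty, a singleton or infinite, so it differs from $K$. The adversary can therefore answer each EQ with a missing member of $K$ or with a negative counterexample outside $K$.

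Positive answers and positive counterexamples exclude no target. A negative counterexample, or a negative answer to MQ or SQ, excludes at most one. So two targets remain until $2^\lambda-1$ queries have been made. □

**Proof of Lemma 9:** Let $\mu(u)$ be the multiplicity of $u$ in $W$ minus its multiplicity in $W'$. Suppose the support $S$ of $\mu$ is nonempty. It has at most $2b$ members.

While more than one member remains, choose a pair $f$ that lies in some but not all of their descriptions. Split the remaining members according to whether their descriptions contain $f$, and keep the smaller part. After at most $\lfloor\log_2 2b\rfloor=\ell$ rounds, one member $u_0$ remains.

These choices give a product $\pi(u)$ of at most $\ell$ factors, each of the form $[f\in\delta(u)]$ or $1-[f\in\delta(u)]$. It equals 1 at $u_0$ and 0 on the rest of $S$. Expanding it gives a linear combination of functions $[F\subseteq\delta(u)]$ with $|F|\le\ell$. The hypothesis then yields

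$$0=\sum_u\mu(u)\pi(u)=\mu(u_0),$$

a contradiction. □

**Proof of Lemma 12:** We may assume $c\le1$. Consider the function that uses its input as random bits to generate $s$ and $m=2d\lceil\log_2q\rceil$ LWE samples, with statistical error at most $2^{-d}$, and outputs the samples. The noise takes at most $q/2$ values. So $m$ uniform samples lie in the range of this function with probability at most $q^d2^{-m}\le2^{-d}$.

An inverter with success probability $\eta$ therefore gives a distinguisher with advantage at least $\eta-2^{1-d}$. Hence no circuit of size quasi-polynomial in $d$ inverts the function with inverse quasi-polynomial probability.

Every one-way function yields a signature scheme with stateless signing and deterministic verification (Rompel, 1990; Goldreich, 2004, Chapter 6). The reduction turns a forger into an inverter, with loss polynomial in the security parameter, the forger's size and the inverse of its success probability. It therefore preserves security against quasi-polynomial circuits. □
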